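# Limits of Block-Structure Reduction for the Structured Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Tits showed that, in computing the structured singular value of a matrix $UAV^H$ with $A$ of size $r\times r$, every uncertainty block can be shrunk to size at most $r$. This paper determines how far reduction can be carried, for nonrepeated complex blocks and for reductions that, like theirs, are valid for all $A$. If no error is allowed, their reduction is optimal once null blocks are deleted and proportional blocks are merged. If a relative error $\varepsilon$ is allowed, the number of blocks needed in the worst case is $\varepsilon^{-2(r-1)/(r+1)}$, for fixed $r\ge2$ and up to logarithmic factors. The upper bound is achieved by deleting blocks and rescaling the others. The lower bound holds even if new blocks of any size may be introduced. For small $\varepsilon$ and $r\ge\log_2(1/\varepsilon)$, a lower bound of $r^2/\varepsilon^2$ up to logarithmic factors is proved, matching a known upper bound.

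## 1. Introduction and preliminaries

Doyle's *structured singular value* [1] measures the robustness of a feedback loop against block diagonal perturbations. In [2, Section 3], Fan and Tits gave an algorithm that reduces every block to a size no larger than the rank of the matrix, and deduced a closed formula for rank one. Their algorithm does not address the *number* of blocks, so a problem of rank two can remain arbitrarily large. We ask how much smaller such a problem can be made.

We write $M^H$ for the conjugate transpose, $\overline\sigma(M)$ for the largest singular value and $\|x\|$ for the Euclidean norm. A *block-structure* is a tuple $\mathcal K=(k_1,\dots,k_m)$ of positive integers, and its *dimension* is $n=\sum k_i$. Let $X$ be the set of matrices $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_m)$ with $\Delta_i\in\mathbb C^{k_i\times k_i}$. For $M\in\mathbb C^{n\times n}$,

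$$\mu(M)=\Big(\min\{\overline\sigma(\Delta)\mid \Delta\in X,\ \det(I+M\Delta)=0\}\Big)^{-1}, \tag{1.1}$$

with $\mu(M)=0$ if there is no such $\Delta$. Repeated blocks and real blocks are not considered.

A single matrix $M$ can always be replaced by the $1\times1$ matrix $\mu(M)$, so the notion of reduction needs some care. The algorithm of [2] factors $M=U\Sigma V^H$ and then modifies $U$ and $V$ without using $\Sigma$. We take this property as the definition.

**Definition 1.1.** A *model of order $r$* is a triple $\mathcal S=(\mathcal K,U,V)$ with $U,V\in\mathbb C^{n\times r}$. Its $i$th *block* is the pair $(U_i,V_i)$ of $k_i\times r$ block rows of $U$ and $V$. We put $\mu_{\mathcal S}(A)=\mu(UAV^H)$. For $0\le\varepsilon<1$, a model $\overline{\mathcal S}$ of order $r$, with any block-structure, is an *$\varepsilon$-reduction* of $\mathcal S$ if

$$(1-\varepsilon)\mu_{\mathcal S}(A)\le\mu_{\overline{\mathcal S}}(A)\le(1+\varepsilon)\mu_{\mathcal S}(A)\qquad\text{for all }A\in\mathbb C^{r\times r}. \tag{1.2}$$

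It is a *pruning* if its blocks are $(w_iU_i,V_i)$, with $w_i>0$ and $i$ ranging over a subset of $\{1,\dots,m\}$. We denote by $N(r,\varepsilon)$ the least $q$ such that every model of order $r$ has an $\varepsilon$-reduction with at most $q$ blocks. □

For example, the system $\dot x=(A_0-\sum V_i^H\Delta_iU_i)x$ with $r$ states leads to $A=(j\omega I-A_0)^{-1}$. One reduction then serves for every frequency and every nominal design $A_0$.

Our results are expressed through the exponent

$$\alpha(r)=\frac{2(r-1)}{r+1}, \tag{1.3}$$

which equals $0,\ 2/3,\ 1$ for $r=1,2,3$. Three known facts will be used.

**Fact 1.1** [2, Theorem 3.1]. If $u,v\in\mathbb C^n$ have block components $u_i,v_i$, then $\mu(uv^H)=\sum_i\|u_i\|\,\|v_i\|$. □

**Fact 1.2** [3, Theorem 1.1]. Let $\nu_1,\dots,\nu_m$ be seminorms on $\mathbb R^D$, $D\ge2$, and let $0<\varepsilon<1$. There are weights $w_i\ge0$, of which $O(\varepsilon^{-2}D\ln(D/\varepsilon)(\ln D)^{5/2})$ are nonzero, such that $|\sum w_i\nu_i-\sum\nu_i|\le\varepsilon\sum\nu_i$ everywhere. □

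**Fact 1.3** ([4, Theorem 4], with the tolerance sent to zero). Let $a_j\in\mathbb R^t$ and $c_j\ge0$ be finitely many vectors and numbers with $\sum_j e^{-c_j^2/16}\le t/16$. There is $\chi\in[-1,1]^t$, with at least $t/2$ entries equal to $\pm1$, such that $|\chi^Ta_j|\le c_j\|a_j\|$ for all $j$. □

Reduction of uncertain models has been studied through balanced truncation and realization theory [5], [6], and as a way to speed up the computation of robustness margins [7]. To our knowledge, these methods do not bound the reduced size in terms of $r$ and $\varepsilon$ alone.

The closest quantitative work concerns sums of seminorms. Fact 1.2 will give $N(r,\varepsilon)\le r^2\varepsilon^{-2}$ up to logarithmic factors. For sums of absolute values of linear forms on $\mathbb R^D$, with $D$ fixed, the optimal number of terms has order $\varepsilon^{-2(D-1)/(D+2)}$ [8]–[10]. Our seminorms live in dimension $D=2r^2$, where this rate is $\varepsilon^{-7/5}$ for $r=2$; we obtain $\varepsilon^{-2/3}$ up to logarithmic factors. For large $D$, such sums need $D/\varepsilon^2$ terms up to logarithmic factors [11]. That lower bound does not apply here, because a reduction need only be accurate on product vectors $x\otimes y$ and may use blocks of any size.

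Section 2 characterizes reductions and settles the case $\varepsilon=0$. Section 3 proves the upper bound for fixed $r$. Section 4 gives the lower bounds and combines them with the upper bounds. The longer proofs for these three sections are in Appendices A, B and C.

## 2. Exact reduction

The *profile* of a model $\mathcal S$ is the function

$$f_{\mathcal S}(x,y)=\sum_{i=1}^m\|U_ix\|\,\|V_iy\|,\qquad x,y\in\mathbb C^r. \tag{2.1}$$

By Fact 1.1, $f_{\mathcal S}(x,y)=\mu_{\mathcal S}(xy^H)$. The next proposition shows that these rank one values control all the others.

**Proposition 2.1.** Let $\mathcal S,\mathcal S'$ be models of order $r$ and let $c>0$. Then $\mu_{\mathcal S}\le c\,\mu_{\mathcal S'}$ everywhere if, and only if, $f_{\mathcal S}\le c\,f_{\mathcal S'}$ everywhere. In particular, (1.2) is equivalent to

$$|f_{\overline{\mathcal S}}(x,y)-f_{\mathcal S}(x,y)|\le\varepsilon f_{\mathcal S}(x,y)\qquad\text{for all }x,y. \tag{2.2}$$

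□

The $i$th term of (2.1) is the value at $x\otimes y$ of the seminorm

$$\nu_i(z)=\|(U_i\otimes V_i)z\|,\qquad z\in\mathbb C^{r^2}. \tag{2.3}$$

Hence Fact 1.2 gives, for $r\ge2$ and $0<\varepsilon<1$,

$$N(r,\varepsilon)=O\big(r^2\varepsilon^{-2}\ln(r/\varepsilon)(\ln r)^{5/2}\big). \tag{2.4}$$

Steps 2 and 3 of Algorithm 3.1 in [2] multiply $U_i$ and $V_i$ by unitary matrices and drop zero rows. This preserves the profile, so it is a $0$-reduction. The resulting dimension is

$$\sum_{i=1}^m\max(\operatorname{rank}U_i,\operatorname{rank}V_i). \tag{2.5}$$

Two other operations preserve the profile. First, a *null* block, with $U_i=0$ or $V_i=0$, can be deleted. Second, call blocks $i$ and $j$ *proportional* if $U_j^HU_j=a^2U_i^HU_i$ and $V_j^HV_j=b^2V_i^HV_i$ for some $a,b>0$. Such blocks can be merged into $((1+ab)U_i,V_i)$. No further exact saving is possible.

**Theorem 2.1.** Suppose that $\mathcal S$ has $m$ blocks, none null and no two proportional. Then every $0$-reduction of $\mathcal S$ has at least $m$ blocks and has dimension at least (2.5). □

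**Remark 2.1.** For $r=1$ all non-null blocks are proportional, so $N(1,0)=1$. For $r\ge2$, the scalar blocks $U_l=V_l=[1\ \ l\ \ 0\cdots0]$, $l=1,\dots,m$, show that $N(r,0)=\infty$. □

## 3. Approximate reduction for fixed order

In this section and in Appendix B, $r\ge2$ is fixed and $d=r-1$. The letter $C$ denotes positive constants that depend only on $r$ and may change between occurrences.

**Theorem 3.1.** For $0<\varepsilon\le1/2$, every model of order $r$ has an $\varepsilon$-reduction that is a pruning with at most

$$C\,\varepsilon^{-\alpha(r)}\big(\ln(2/\varepsilon)\big)^{C} \tag{3.1}$$

blocks. □

The constants do not depend on the number of blocks, on their sizes, or on the conditioning of $U$ and $V$. The main step is to show that the vector of block contributions stays close to a subspace of low dimension.

**Proposition 3.1.** Let $(U_i,V_i)$, $i=1,\dots,t$, be blocks of a model of order $r$. Let $Z$ be a finite nonempty set of pairs $(x,y)$ such that $\|U_ix\|\,\|V_iy\|\le1$ for all $i$. For every integer $L\ge2$ there is a subspace $E\subset\mathbb R^t$ with

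$$\dim E\le L^C2^{Ld}(1+\log_2|Z|) \tag{3.2}$$

such that, for each $(x,y)\in Z$, the vector $(\|U_ix\|\,\|V_iy\|)_{i\le t}$ is within distance $C\sqrt{tL}\,2^{-L}$ of $E$. □

Approximating the two factors separately to this accuracy would cost dimension about $2^{2Ld}$. The proposition says that the second factor costs only a power of $L$. It also assumes a bound only on the product of the two factors, and this is what yields the relative error required in (2.2).

**Proposition 3.2.** For $m$ sufficiently large in terms of $r$, every model of order $r$ with $m$ blocks has an $e(m)$-reduction that is a pruning with at most $7m/8$ blocks, where

$$e(m)=m^{-1/2-1/d}(\ln m)^C.$$

□

Since $1/2+1/d=1/\alpha(r)$, Theorem 3.1 follows by iteration. This use of repeated partial colorings follows Matoušek [9].

Full blocks can also be traded for scalar ones. Let $\lambda>0$ be the mean of $|g_1|$ for $g$ uniform on the unit sphere of $\mathbb C^r$. Discretizing this distribution gives, for every $\theta>0$, a random unit vector $g$ with finitely many values such that

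$$\big|\,\mathbb E|g^Tw|-\lambda\|w\|\,\big|\le\theta\|w\|\qquad\text{for all }w\in\mathbb C^r. \tag{3.3}$$

**Corollary 3.1.** For $0<\varepsilon\le1/2$, every model of order $r$ has an $\varepsilon$-reduction with block-structure $(1,\dots,1)$ whose dimension is bounded as in (3.1).

*Proof.* Replacing $U_i$ by $(U_i^HU_i)^{1/2}$, and likewise $V_i$, preserves the profile and makes these matrices $r\times r$. Let $h$ be an independent copy of $g$. For small $\theta$, the function $\lambda^{-2}\sum_i\mathbb E\,|g^TU_ix|\,|h^TV_iy|$ is the profile of an $(\varepsilon/3)$-reduction with scalar blocks. Apply Theorem 3.1 to it with accuracy $\varepsilon/3$. □

## 4. Lower bounds

The following bound applies to all reductions, whether or not they are prunings and whatever the sizes of their blocks.

**Theorem 4.1.** Let $2\le s\le r$ and $p\ge1$ be integers, and let $B=\binom{p+s-1}{p}$. Suppose that

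$$0<\varepsilon\le\frac1{1800\,s^3(p+s)^2B}. \tag{4.1}$$

Then there is a model of order $r$, with scalar blocks, every $\varepsilon$-reduction of which has at least

$$\frac{r^2B^2}{224\,s^3\ln(1/\varepsilon)} \tag{4.2}$$

blocks. □

**Corollary 4.1.**

(a) For each $s\ge2$ there are $c_s,\varepsilon_s>0$ such that, for $r\ge s$ and $0<\varepsilon\le\varepsilon_s$,

$$N(r,\varepsilon)\ge c_s\,r^2\varepsilon^{-\alpha(s)}/\ln(1/\varepsilon).$$

(b) There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $r\ge\log_2(1/\varepsilon)$,

$$N(r,\varepsilon)\ge c\,r^2\varepsilon^{-2}/(\ln(1/\varepsilon))^{14}.$$

□

Part (a) with $s=r$ shows that Theorem 3.1 and Corollary 3.1 are optimal up to logarithmic factors. Part (b) shows the same for (2.4) when $r$ is large. Together, these bounds determine the exponents uniformly in $r$.

**Corollary 4.2.** For every $\theta>0$ there are $c_\theta,C_\theta,\varepsilon_\theta>0$ such that, for all $r\ge2$ and $0<\varepsilon\le\varepsilon_\theta$,

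$$c_\theta\,r^2\varepsilon^{-\alpha(r)+\theta}\le N(r,\varepsilon)\le C_\theta\,r^2(\ln r)^{7/2}\varepsilon^{-\alpha(r)-\theta}.$$

*Proof.* Choose $s\ge2$ with $\alpha(s)\ge2-\theta/2$. For each of the finitely many $r\le s$, use Theorem 3.1 and Corollary 4.1(a) with $r$ in place of $s$. For $r>s$, use (2.4) and Corollary 4.1(a), noting that $2-\theta/2\le\alpha(r)<2$. □

**Remark 4.1.** The powers of the logarithms in the upper and lower bounds do not match. Also, the results concern the size of the reduced model; no bound is claimed on the time needed to find it. □

## Appendix A

**Proof of Proposition 2.1.** Necessity follows by taking $A=xy^H$. For sufficiency, define

$$K_{\mathcal S}(x)=\{V^H\Delta Ux\mid\Delta\in X,\ \overline\sigma(\Delta)\le1\}=\sum_i\{V_i^Hw\mid\|w\|\le\|U_ix\|\}.$$

This set is compact and convex, and its support function is $y\mapsto f_{\mathcal S}(x,y)$. Thus $f_{\mathcal S}\le cf_{\mathcal S'}$ implies $K_{\mathcal S}(x)\subset cK_{\mathcal S'}(x)$ for all $x$.

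We have $\det(I+UAV^H\Delta)=\det(I+AV^H\Delta U)$. So, for $t>0$, the inequality $\mu_{\mathcal S}(A)\ge t$ holds exactly when $-tx\in AK_{\mathcal S}(x)$ for some $x\ne0$. In that case $-(t/c)x\in AK_{\mathcal S'}(x)$, whence $\mu_{\mathcal S'}(A)\ge t/c$. □

**Proof of Theorem 2.1.** Let $G_1,\dots,G_p$ be nonzero positive semidefinite matrices, no two of them proportional. We first show that the functions $(x^HG_jx)^{1/2}$ are linearly independent. Consider

$$(a^HG_ja)(b^HG_jb)-(\operatorname{Re}a^HG_jb)^2,\qquad (a^HG_ja)(b^HG_lb)-(a^HG_la)(b^HG_jb)\quad(j\ne l).$$

These are nonzero real polynomials in $(a,b)$. For the first, take $b=\sqrt{-1}\,a$; for the second, use nonproportionality. Choose $(a,b)$ at which none of them vanishes.

The real quadratics $q_j(t)=(a+tb)^HG_j(a+tb)$, $t\in\mathbb R$, then have simple nonreal zeros. No two are proportional, so no two share a zero. Suppose that $\sum c_j\sqrt{q_j}=0$ on $\mathbb R$. Analytic continuation around one zero of $q_j$ changes the sign of the $j$th term only. Hence $c_j=0$, as claimed.

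It follows that the products $(x^HGx)^{1/2}(y^HG'y)^{1/2}$, taken over distinct pairs of proportionality classes of nonzero $G,G'$, are linearly independent. A $0$-reduction has the same profile as $\mathcal S$. It must therefore contain, for each $i$, a block proportional to $(U_i,V_i)$, and these blocks are distinct. The size of such a block is at least $\operatorname{rank}U_i$ and at least $\operatorname{rank}V_i$. □

## Appendix B

We use random sampling in the manner of Clarkson and Shor [12], two-level partitions as in range searching [13], and a splitting of levels between two factors as in Smolyak's construction [14]. The versions needed here are proved below.

A *maximal basis* of a compact family of vectors is a subfamily that is a basis of its span and has the largest absolute determinant, in fixed coordinates on that span. By Cramer's rule, every member of the family is a combination of a maximal basis with coefficients of modulus at most $1$.

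Fix $L\ge2$ and put $\delta=2^{-L}$. Let $\mathbb D$ be the closed unit polydisc of $\mathbb C^d$. Let $\mathcal L$ be the set of complex affine functions on $\mathbb C^d$ whose $d+1$ coefficients have modulus at most $1$. Thus $|\ell|\le r$ on $\mathbb D$ for $\ell\in\mathcal L$. We write $\nabla\ell$ for the vector of linear coefficients.

Given a finite family $(u_j)_{j\in J}$ in $\mathbb D$, call $\ell$ *flat* on $\sigma\subset J$ if there is $j\in\sigma$ such that

$$|\ell(u_{j'})-\ell(u_j)|\le\tfrac14\big(|\ell(u_j)|+\delta\big)\qquad\text{for all }j'\in\sigma. \tag{B.1}$$

In that case $|\ell|$ agrees on the points of $\sigma$, to within $C\delta$, with a real polynomial of degree at most $2L$ in $(\operatorname{Re}u,\operatorname{Im}u)$. Indeed, if $|\ell(u_j)|\le\delta$, the zero polynomial will do. Otherwise $\zeta=\ell/\ell(u_j)-1$ has modulus at most $1/2$ on these points. The Taylor polynomial $T_L$ of degree $L$ of $(1+\zeta)^{1/2}$ then has error at most $\delta$, and we take $|\ell(u_j)|\,|T_L(\zeta)|^2$.

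**Lemma B.1.** Let $\pi$ be a finitely supported probability distribution on $\mathcal L$. There are random partitions $\mathcal P_0,\dots,\mathcal P_L$ of $J$, each refining the preceding one, such that the following hold for every $s$.

(a) $\mathcal P_s$ has at most $L^C2^{sd}$ cells.

(b) If $\ell\in\mathcal L$ is not flat on $\sigma\in\mathcal P_s$, then $|\ell(u_j)|^2\le2^{-s}$ for all $j\in\sigma$.

(c) Fix $j$, and draw $\ell$ from $\pi$ independently of the partitions. The probability that $\ell$ is not flat on the cell of $\mathcal P_s$ containing $j$ is at most $d2^{-s}$.

*Proof.* Draw $\ell_1,\dots,\ell_{2^L}$ independently from $\pi$, and put

$$g_i(u)=\frac{\nabla\ell_i}{|\ell_i(u)|+\delta}.$$

Let $G_s(u)$ be the list $2^{s/2}e_1,\dots,2^{s/2}e_d,g_1(u),\dots,g_{2^s}(u)$, where the $e_k$ are the coordinate vectors. Define

$$\|h\|_{u,s}=\max_{g\in G_s(u)}|g^Th|.$$

This norm is nondecreasing in $s$.

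Let $\kappa=1/(16d^2(L+1))$. Cut the disc $|\zeta|\le r$ into at most $C\kappa^{-2}L$ pieces so that $|\zeta-\zeta'|\le\kappa(|\zeta|+\delta)$ within each piece. For this, use a square grid on the disc of radius $\delta$ and on each dyadic annulus outside it. Also cut the unit disc into at most $C\kappa^{-2}2^s$ pieces of diameter at most $\kappa2^{-s/2}$.

The *$s$-label* of $u\in\mathbb D$ records the positions in $G_s(u)$ of a maximal basis, with ties broken by a fixed rule. For each $g_i(u)$ in this basis, it also records the piece of the first kind containing $\ell_i(u)$. For each $2^{s/2}e_k$ in the basis, it records the piece of the second kind containing the $k$th coordinate of $u$. The number of $s$-labels is at most

$$(C\kappa^{-2}L2^s)^d\le L^C2^{sd}.$$

If $u$ and $u'$ have the same $s$-label, then $|g^T(u'-u)|\le\kappa$ for every $g$ in the chosen basis of $G_s(u)$. Hence

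$$\|u'-u\|_{u,s}\le d\kappa. \tag{B.2}$$

Form $\mathcal P_L$ by grouping the points according to their $L$-labels, and choose a representative in each cell. Given $\mathcal P_{s+1}$, form $\mathcal P_s$ by merging cells whose representatives have the same $s$-label. Keep one of these representatives for the merged cell. Then (a) holds.

Two points in a cell of $\mathcal P_s$ are joined through representatives by a chain $w_0,\dots,w_t$ with $t\le2(L+1)$, in which consecutive points share a label of some level at least $s$. By (B.2), $\|w_{a+1}-w_a\|_{w_a,s}\le d\kappa$. In particular, each step multiplies $|\ell_i|+\delta$ by at most $1+d\kappa$, for $i\le2^s$. Hence $\|\cdot\|_{w_0,s}\le(1+d\kappa)^a\|\cdot\|_{w_a,s}$. Summing along the chain gives, for $j,j'$ in one cell of $\mathcal P_s$,

$$\|u_{j'}-u_j\|_{u_j,s}\le(1+d\kappa)^{2(L+1)}-1\le\frac1{4d}. \tag{B.3}$$

By (B.3), each coordinate varies by at most $2^{-s/2}/(4d)$ on a cell. So each $\ell\in\mathcal L$ varies by at most $2^{-s/2}/4$ there. If $|\ell(u_j)|>2^{-s/2}$ for some $j$ in the cell, then (B.1) holds. This proves (b).

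For (c), write $\ell_0=\ell$ and $u=u_j$, and append $g_0(u)$ to $G_s(u)$. Call $i\in\{0,\dots,2^s\}$ *essential* if $g_i(u)$ is not a combination of $d$ other members of this list with coefficients of modulus at most $1$. A maximal basis of the extended list contains every essential member, so at most $d$ indices are essential. By exchangeability, $0$ is essential with probability at most $d/(2^s+1)$. If $0$ is not essential, then $|g_0(u)^Th|\le d\|h\|_{u,s}$ for all $h$, and (B.3) gives (B.1). □

Call a real matrix $a=(a_{zj})_{z\in Z,j\in J}$ *$(R,e)$-compressible* if, for all probability vectors $\pi$ on $Z$ and $\omega$ on $J$, there is a real matrix $b$ of rank at most $R$ with

$$\sum_{z,j}\pi_z\omega_j(a_{zj}-b_{zj})^2\le e^2.$$

This property survives multiplication of rows and columns by numbers in $[0,1]$. Also, if $Z\times J$ is partitioned into $k$ rectangles on each of which $a$ is $(R,e)$-compressible, then $a$ is $(kR,e)$-compressible. To see this, use the conditional distributions on each rectangle of positive mass.

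**Lemma B.2.** Let $u_j,v_j\in\mathbb D$ and $\ell_z,\ell'_z\in\mathcal L$. The matrix $a_{zj}=|\ell_z(u_j)|\,|\ell'_z(v_j)|$ is $(L^C2^{Ld},C\sqrt L\,\delta)$-compressible.

*Proof.* Fix $\pi$ and $\omega$. Apply Lemma B.1 to the points $u_j$ and the law of $\ell_z$ under $\pi$. Cells of different levels are regarded as distinct. For $\sigma\in\mathcal P_s$, let $Z_\sigma$ be the set of $z$ such that $\ell_z$ is flat on $\sigma$ but on no cell of lower level containing $\sigma$.

If $\pi(Z_\sigma)>0$, apply Lemma B.1 again, now to the points $(v_j)_{j\in\sigma}$ and the law of $\ell'_z$ *conditioned on* $z\in Z_\sigma$. Let $\mathcal Q_\sigma$ be the resulting partition of level $L-s$. Consider the disjoint rectangles

$$\{z\in Z_\sigma\mid\ell'_z\text{ is flat on }\tau\}\times\tau,\qquad\tau\in\mathcal Q_\sigma. \tag{B.4}$$

By (a), their number is at most

$$\sum_{s=0}^L L^C2^{sd}\cdot L^C2^{(L-s)d}\le L^C2^{Ld}.$$

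On each rectangle, every row of $a$ is within $C\delta$ of a polynomial of degree at most $4L$ in the $4d$ real coordinates of $(u_j,v_j)$. Define $b$ by these polynomials on the rectangles, and put $b=0$ elsewhere. Each rectangle contributes rank at most $L^C$, so $\operatorname{rank}b\le L^C2^{Ld}$.

Fix $j$, and let $\sigma_s$ be its cell in $\mathcal P_s$. We bound the expectation, over all the partitions, of $\sum_z\pi_z(a_{zj}-b_{zj})^2$. Entries covered by (B.4) contribute at most $C\delta^2$. There are two other cases.

First, $\ell_z$ may be flat on none of $\sigma_0,\dots,\sigma_L$. By (c), such $z$ have expected mass at most $d2^{-L}$. By (b), $a_{zj}^2\le r^22^{-L}$. The contribution is at most $C\delta^2$.

Second, for some $s$, we may have $z\in Z_{\sigma_s}$ while $\ell'_z$ is not flat on the cell of $j$ in $\mathcal Q_{\sigma_s}$. We have

$$\mathbb E\,\pi(Z_{\sigma_s})\le C2^{-s},\qquad|\ell_z(u_j)|^2\le C2^{-s}\quad(z\in Z_{\sigma_s}).$$

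These bounds are trivial for $s=0$. For $s\ge1$ they follow from (c) and (b), since $\ell_z$ is not flat on $\sigma_{s-1}$. Given the first partitions and $z\in Z_{\sigma_s}$, flatness of $\ell'_z$ fails with probability at most $d2^{-(L-s)}$, and then $|\ell'_z(v_j)|^2\le2^{-(L-s)}$. Thus level $s$ contributes at most $C4^{-s}4^{-(L-s)}=C\delta^2$.

The expected total is at most $CL\delta^2$ for every $j$. Average with respect to $\omega$, and choose an outcome of the partitions for which the error is at most its mean. □

The next lemma removes the separate bounds on the two factors.

**Lemma B.3.** Let $x_z,y_z,u_j,v_j\in\mathbb C^r$, and suppose that $a_{zj}=|x_z^Tu_j|\,|y_z^Tv_j|\le1$ for all $z,j$. Then $a$ is $(L^C2^{Ld},C\sqrt L\,\delta)$-compressible.

*Proof.* We may assume that all $u_j,v_j$ are nonzero. Let $T\subset J$ index a maximal basis of the family $(u_j\otimes v_j)$, so that $|T|\le r^2$. A bilinear form bounded in modulus by $1$ on the pairs $(u_t,v_t)$, $t\in T$, is then bounded by $r^2$ on all the pairs $(u_j,v_j)$. Moreover, the $u_t$ span all the $u_j$, and the $v_t$ span all the $v_j$.

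Fix $z$. For $\theta>0$, choose a maximal basis of the vectors $u_t/(|x_z^Tu_t|+\theta)$, $t\in T$. One index set $I\subset T$ occurs along a sequence $\theta\to0$. Write $u=\sum_{k\in I}p_k(u)u_k$ on the span of the $u_t$, and put $\xi_{zk}=x_z^Tu_k$. Cramer's rule gives, in the limit,

$$|\xi_{zk}\,p_k(u_t)|\le|x_z^Tu_t|,\qquad k\in I,\ t\in T.$$

In the same way we get $I'\subset T$, coordinate functionals $q_l$ and numbers $\eta_{zl}=y_z^Tv_l$ with $|\eta_{zl}\,q_l(v_t)|\le|y_z^Tv_t|$. Therefore, for all $j\in J$, $k\in I$ and $l\in I'$,

$$x_z^Tu_j=\sum_{k\in I}\xi_{zk}p_k(u_j),\qquad y_z^Tv_j=\sum_{l\in I'}\eta_{zl}q_l(v_j),\qquad|\xi_{zk}\eta_{zl}\,p_k(u_j)q_l(v_j)|\le r^2. \tag{B.5}$$

There are at most $C$ pairs $(I,I')$. So we may restrict attention to the rows with a given pair, and for these rows the functionals $p_k,q_l$ are fixed.

For each $(k,l)$, the last expression in (B.5) is a function of $z$ times a function of $j$. Write it as $r^2P_{kl}(z)Q_{kl}(j)$, with $P_{kl},Q_{kl}\in[0,1]$. Round these two functions up to the nearest values $\hat P_{kl},\hat Q_{kl}$ in $\{1,\frac12,\dots,2^{-L}\}$. Group the rows according to $(\hat P_{kl})_{k,l}$ and the columns according to $(\hat Q_{kl})_{k,l}$. This gives at most $L^C$ rectangles, and it suffices to treat one of them.

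Let $(k_0,l_0)$ maximize $\hat P_{kl}\hat Q_{kl}$ on this rectangle. If the maximum is at most $\delta$, then $a_{zj}\le r^4\delta$ and we take $b=0$. Otherwise both rounded values at $(k_0,l_0)$ exceed $\delta$, so each is less than twice the true value. Hence, throughout the rectangle,

$$P_{kl}Q_{kl}\le4P_{k_0l_0}Q_{k_0l_0}\ne0\qquad\text{for all }k,l.$$

Taking $l=l_0$, we see that for each $k\ne k_0$ the matrix

$$\left(\frac{\xi_{zk}\,p_k(u_j)}{4\,\xi_{zk_0}\,p_{k_0}(u_j)}\right)_{z,j}$$

has entries in the unit disc. It has rank at most one, so it equals $(c_{zk}\tilde u_{jk})$ with all $c_{zk},\tilde u_{jk}$ in the unit disc. Since $|I|-1\le d$, this gives

$$x_z^Tu_j=4\,\xi_{zk_0}\,p_{k_0}(u_j)\,\ell_z(\tilde u_j),\qquad\ell_z(\tilde u)=\tfrac14+\sum_{k\ne k_0}c_{zk}\tilde u_k,$$

with $\tilde u_j\in\mathbb D$ and $\ell_z\in\mathcal L$. The same argument applies to $y_z^Tv_j$. Thus

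$$a_{zj}=16r^2P_{k_0l_0}(z)\,Q_{k_0l_0}(j)\,|\ell_z(\tilde u_j)|\,|\ell'_z(\tilde v_j)|$$

on the rectangle, and Lemma B.2 applies. □

**Proof of Proposition 3.1.** As in Corollary 3.1, we may take $U_i,V_i$ to be $r\times r$. Let $g,h$ be independent and satisfy (3.3) with $\theta=\delta$. Consider the matrix with rows $(x,y)\in Z$, columns $(i,g,h)$ and entries $|g^TU_ix|\,|h^TV_iy|$. These entries are at most $1$.

Apply Lemma B.3. Take $\pi$ uniform on a nonempty subset $Z'\subset Z$, and let $\omega$ be the product of the uniform distribution on $i$ with the laws of $g$ and $h$. Average the resulting matrix $b$ over $(g,h)$ and divide by $\lambda^2$. The rank does not increase. By Jensen's inequality and (3.3), the new matrix approximates $(\|U_ix\|\,\|V_iy\|)$ on $Z'\times\{1,\dots,t\}$ with mean square error at most $CL\delta^2$.

By Markov's inequality, for at least half of the pairs in $Z'$ the vector in the statement is within $C\sqrt{tL}\,\delta$ of the row space of this matrix. Start with $Z'=Z$, remove these pairs, and repeat. After at most $1+\log_2|Z|$ rounds nothing is left. Let $E$ be the sum of the row spaces obtained. □

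**Proof of Proposition 3.2.** Let $\nu_i$ be as in (2.3), and let $\nu=\sum\nu_i$. We may assume $\nu\ne0$. Then $\nu$ is a norm on the quotient of $\mathbb C^{r^2}$ by its kernel. Let $(z_k)$ be a maximal basis of the unit sphere of this norm, and put $s_i=\sum_k\nu_i(z_k)$. Then $\nu_i\le s_i\nu$ and $\sum_is_i\le r^2$. Hence there is a set $I$ of $t\ge m/2$ indices with

$$\nu_i\le(2r^2/m)\,\nu,\qquad i\in I.$$

By volume comparison, the set $\{x\otimes y\mid\nu(x\otimes y)=1\}$ contains an $m^{-2}$-net $Z$ for $\nu$ with $|Z|\le(3m^2)^{2r^2}$. Apply Proposition 3.1 to $Z$ and the blocks in $I$, with each $U_i$ multiplied by $m/(2r^2)$. Take the largest $L$ for which the right side of (3.2) is at most $m/64$. For large $m$,

$$2\le L\le\log_2m,\qquad2^{-L}\le m^{-1/d}(\ln m)^C.$$

Now use Fact 1.3. Assign threshold $0$ to a basis of $E$. For each $z\in Z$, assign threshold $4\sqrt{\ln|Z|}$ to the component of $(\nu_i(z))_{i\in I}$ orthogonal to $E$. The hypothesis holds because $\dim E+1\le t/16$ for large $m$. We obtain $\chi\in[-1,1]^I$ such that, for $z\in Z$,

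$$\Big|\sum_{i\in I}\chi_i\nu_i(z)\Big|\le4\sqrt{\ln|Z|}\cdot\frac{2r^2}{m}\cdot C\sqrt{tL}\,2^{-L}\le m^{-1/2-1/d}(\ln m)^C.$$

The sum on the left is $1$-Lipschitz with respect to $\nu$, so passing from $Z$ to all unit product vectors adds at most $m^{-2}$. By homogeneity,

$$\Big|\sum_{i\in I}\chi_i\nu_i(x\otimes y)\Big|\le e(m)\,f_{\mathcal S}(x,y)\qquad\text{for all }x,y.$$

After replacing $\chi$ by $-\chi$ if necessary, at least $t/4\ge m/8$ entries equal $-1$. Put $w_i=1+\chi_i$ for $i\in I$ and $w_i=1$ otherwise, and delete the blocks with $w_i=0$. Proposition 2.1 completes the proof. □

**Proof of Theorem 3.1.** Let $q$ be so large that, for $m\ge q$, Proposition 3.2 applies and $m^{1/4}e(m)$ is decreasing. Apply that proposition repeatedly until at most $q$ blocks remain. Read backwards, the numbers of blocks to which it was applied are at least $q,(8/7)q,(8/7)^2q,\dots$. So the errors sum to at most

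$$e(q)\sum_{i\ge0}(7/8)^{i/4}\le Cq^{-1/\alpha(r)}(\ln q)^C.$$

This is at most $\varepsilon/2$ for some $q$ bounded as in (3.1). The accumulated factors then lie between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. A pruning of a pruning is a pruning, so the proof is complete. □

## Appendix C

We first find a hard example in dimension $s$ by counting. The use of spherical harmonics for such bounds goes back to [8], and related counting arguments appear in [11], [15] and [16]. We then take about $r^2/s$ copies of the example and show that they cannot usefully share blocks.

Give the unit sphere of $\mathbb C^s$ its uniform probability measure. Let $H$ be the space of restrictions to the sphere of real-valued polynomials that are homogeneous of degree $p$ in $u$ and of degree $p$ in $\bar u$. Its real dimension is $B^2$. We need the complex Funk–Hecke formula.

**Fact C.1** [17], [18]. The space $H$ is an orthogonal sum of subspaces $Y_0,\dots,Y_p$. For continuous $\phi$, the integral operator with kernel $\phi(|u^Hx|^2)$ acts on $Y_j$ as multiplication by

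$$(s-1)\int_0^1\phi(t)R_j(t)(1-t)^{s-2}\,dt,$$

where $R_j$ is the normalized Jacobi polynomial given by

$$(1-t)^{s-2}R_j(t)=(-1)^j\frac{(s-2)!}{(j+s-2)!}\,\frac{d^j}{dt^j}\big[t^j(1-t)^{j+s-2}\big].$$

□

Let $(Tg)(x)=\int|u^Hx|\,g(u)\,du$. Take $\phi(t)=t^{1/2}$ and integrate by parts $j$ times; the boundary terms vanish. The eigenvalue of $T$ on $Y_j$ is

$$\lambda_j=\frac{(s-1)!\,\Gamma(3/2)}{\Gamma(j+s+1/2)}\prod_{i=0}^{j-1}\Big(\frac12-i\Big).$$

The moduli $|\lambda_j|$ decrease with $j$. Using $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ twice, we get

$$|\lambda_p|=\frac{(s-1)!\,\Gamma(p-1/2)}{4\,\Gamma(p+s+1/2)}\ge\frac1{4(p+s)^2B}. \tag{C.1}$$

**Lemma C.1.** Let $\eta=1/(200(p+s)^2B)$. There is a finite sum $F(x)=\sum_j|u_j^Hx|$ on $\mathbb C^s$, with $F(x)\le\|x\|$, that has the following property. If matrices $W_1,\dots,W_q$ with $s$ columns satisfy

$$\Big|\sum_{l=1}^q\|W_lx\|-F(x)\Big|\le\eta\|x\|\qquad\text{for all }x, \tag{C.2}$$

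then $q\ge B^2/(56s^2\ln(1/\eta))$.

*Proof.* Let $P$ be the orthogonal projection of $L^2$ onto $H$. Choose a maximal family of measurable functions $g_1,\dots,g_K$ with values in $[-1,1]$ such that $\|P(g_i-g_j)\|_2>1/4$ for $i\ne j$.

Let $h$ be a standard Gaussian element of $H$. Maximality, applied to $\operatorname{sign}h$, gives

$$\|h\|_1\le\max_i\langle g_i,h\rangle+\tfrac14\|h\|_2.$$

By unitary invariance, $h(u)$ has variance $B^2$ at every $u$. Each $\langle g_i,h\rangle$ is a centered Gaussian variable of variance at most $1$. Taking expectations, we obtain $\sqrt{2/\pi}\,B\le\sqrt{2\ln K}+B/4$. Therefore

$$\ln K\ge B^2/7. \tag{C.3}$$

The operator $T$ is self-adjoint and preserves $H$, so it commutes with $P$. By (C.1), the functions $T(1+g_i)/2$ are at mutual distance at least $|\lambda_p|/8>6\eta$ in $L^2$, and hence in the supremum norm on the sphere. The measure $\frac12(1+g_i)\,du$ is nonnegative and has mass at most $1$. Discretizing it gives a finite sum $F_i$ of the stated form within $\eta$ of $T(1+g_i)/2$. The $F_i$ are at mutual distance greater than $4\eta$.

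Let $q$ be the least integer such that every $F_i$ has an approximation (C.2) with $q$ terms, zero terms being allowed. Since $K\ge2$, we have $q\ge1$. We may take each $W_l$ to be $s\times s$, and then $\overline\sigma(W_l)\le2$. Round the real and imaginary parts of the entries to the nearest multiples of $\eta/(qs)$. This changes the sum in (C.2) by at most $\eta\|x\|$. Distinct $F_i$ thus give distinct rounded tuples, so that

$$K\le(5qs/\eta)^{2s^2q}.$$

If $q\le B^2$, then $5qs/\eta\le\eta^{-4}$, and (C.3) yields $q\ge B^2/(56s^2\ln(1/\eta))$. If $q>B^2$, this inequality is immediate. Take for $F$ one of the $F_i$ that requires $q$ terms. □

**Proof of Theorem 4.1.** Let $t=\lfloor r/s\rfloor$. Divide the first $ts$ coordinates of $x\in\mathbb C^r$ into groups $x_1,\dots,x_t\in\mathbb C^s$. Let $e_{al}$ be the $l$th coordinate vector of group $a$. With $F$ from Lemma C.1, put

$$f(x,y)=\sum_{a=1}^t\sum_{b=1}^rF(x_a)\,|y_b|.$$

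This is the profile of a model with scalar blocks. Let $(\overline U_i,\overline V_i)$ be the blocks of any $\varepsilon$-reduction of it, and let $\overline f$ be the profile of that reduction. Define

$$\beta_i(a,b)=\max_l\|\overline U_ie_{al}\|\,\|\overline V_ie_b\|.$$

Assign block $i$ to a pair $(a_i,b_i)$ that maximizes $\beta_i$. We claim that

$$\sum_i\ \sum_{(a,b)\ne(a_i,b_i)}\beta_i(a,b)\le4s^2\varepsilon\,tr. \tag{C.4}$$

Choose $l_1,\dots,l_t\in\{1,\dots,s\}$. Let $\gamma_i\in\mathbb R^{tr}$ have entries $\|\overline U_ie_{al_a}\|\,\|\overline V_ie_b\|$, and let $S=\sum_{a,b}f(e_{al_a},e_b)\le tr$. By (2.2),

$$\sum_i\|\gamma_i\|_1=\sum_{a,b}\overline f(e_{al_a},e_b)\le(1+\varepsilon)S.$$

Next take $x=\sum_a\pm e_{al_a}$ and $y=\sum_b\pm e_b$, with independent random signs. Then $f(x,y)=S$, and the mean square of $\|\overline U_ix\|\,\|\overline V_iy\|$ is $\|\gamma_i\|_2^2$. Hence

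$$\sum_i\|\gamma_i\|_2\ge\mathbb E\,\overline f(x,y)\ge(1-\varepsilon)S.$$

Since $\|\gamma\|_2\le(\|\gamma\|_1\|\gamma\|_\infty)^{1/2}\le\frac12(\|\gamma\|_1+\|\gamma\|_\infty)$, these two bounds give

$$\sum_i\big(\|\gamma_i\|_1-\|\gamma_i\|_\infty\big)\le4\varepsilon\,tr. \tag{C.5}$$

Now let $l_1,\dots,l_t$ be independent and uniform. Fix $i$, and fix $l^*$ maximizing $\|\overline U_ie_{a_il}\|$. The event $l_{a_i}=l^*$ has probability $1/s$. On this event, the entry of $\gamma_i$ at $(a_i,b_i)$ is a largest one. Conditionally on it, the entry at any other $(a,b)$ has expectation at least $\beta_i(a,b)/s$. Taking expectations in (C.5) therefore proves (C.4).

By (C.4) and Markov's inequality, for at least $tr/2$ pairs $(a,b)$ the sum of $\beta_i(a,b)$ over the blocks not assigned to $(a,b)$ is at most $8s^2\varepsilon$. Fix such a pair, and let $x$ be a unit vector supported in group $a$. Then $\|\overline U_ix\|\,\|\overline V_ie_b\|\le\sqrt s\,\beta_i(a,b)$ for every $i$. Using (2.2) and then (4.1), we get

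$$\Big|\sum_{i:\,(a_i,b_i)=(a,b)}\|\overline V_ie_b\|\,\|\overline U_ix\|-F(x_a)\Big|\le\varepsilon+8s^{5/2}\varepsilon\le9s^3\varepsilon\le\eta.$$

By Lemma C.1, at least $B^2/(56s^2\ln(1/\eta))$ blocks are assigned to this pair. Since $tr/2\ge r^2/(4s)$ and $\eta\ge\varepsilon$, the bound (4.2) follows. □

**Proof of Corollary 4.1.** For (a), take the largest $p$ satisfying (4.1); it exists for small $\varepsilon$. Up to factors depending only on $s$, $B$ has order $p^{s-1}$ and $p$ has order $\varepsilon^{-1/(s+1)}$. Thus $B^2$ has order $\varepsilon^{-\alpha(s)}$, and (4.2) gives the claim.

For (b), put $p=s-1$, so that $B=\binom{2s-2}{s-1}$. Take the largest $s\ge2$ satisfying (4.1). Since $B\ge2^{s-1}$, we have $s\le\log_2(1/\varepsilon)\le r$. Increasing $s$ by one multiplies $B$ by at most $4$, so maximality gives $B\ge c'/(\varepsilon s^5)$ with an absolute constant $c'>0$. Substitute this in (4.2). □
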